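# Follow-the-Perturbed-Leader Trades Regret Against Correlation for the $m$-Set Semi-Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $m$-set semi-bandit problem, Follow-the-Perturbed-Leader (FTPL) replaces the optimization and sampling steps of Follow-the-Regularized-Leader (FTRL) by a single sort. We ask how good the resulting sampling scheme is. FTRL can sample with negative correlation at no cost in regret, so that the number of arms played from any group has variance at most its mean. We call the largest ratio of this variance to the mean the *dispersion*, and show that Fréchet FTPL on $d\ge 2m$ arms has dispersion $\Theta(\min\{\sqrt m,d^{1/4}\})$. For every $H\ge1$, we then construct a perturbation with dispersion at most $H+2$, logarithmic stochastic regret, and adversarial regret $\mathcal O(\sqrt{nmd(1+\log(d/m)/H)})$ over $n$ rounds. A lower bound over all i.i.d. perturbations with bounded density shows that this trade-off is tight against adaptive adversaries for $d\ge4m$ and $H\le c\sqrt m$. Hence the least dispersion of a minimax optimal FTPL is $\Theta(\min\{\sqrt m,\log(d/m)\})$. Finally, no perturbation chosen independently of $m$ and $d$ has both logarithmic regret and bounded dispersion.

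## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly chooses a set of arms, pays the sum of their losses, and sees only those losses. We consider the $m$-set case, where any $m$ of $d$ arms may be chosen, as when a platform fills $m$ slots from a catalogue. For $m\le d/2$, the minimax regret over $n$ rounds has order $\sqrt{nmd}$ (Audibert et al., 2014; Lattimore et al., 2018). For i.i.d. losses with gaps $\Delta_i$, regret of order $\sum_i\log(n)/\Delta_i$ is possible. A policy with both guarantees is called Best-of-Both-Worlds (BOBW).

Two main families of BOBW policies are known. FTRL computes the probability of playing each arm and then draws a set with these marginals (Zimmert et al., 2019). FTPL perturbs the estimated losses and plays the $m$ best arms. Zhan et al. (2025) proved that Fréchet perturbations come close to BOBW, and Chen et al. (2026) closed the remaining gap.

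These guarantees depend only on the marginals, but the joint law of the played arms also matters. Let $Z_S$ be the number of arms played from a group $S$. FTRL may use dependent rounding (Gandhi et al., 2006), which makes the arms negatively correlated and gives
$$\operatorname{Var}(Z_S)\le \mathbb E[Z_S]\qquad\text{for every } S. \tag{1}$$
Thus every product category receives close to its intended exposure. Inequality (1) is also the key step in the analysis of graph feedback by Wen (2025). FTPL cannot choose its rounding, because the perturbation fixes the marginals and the joint law together. This raises our question: *how far is FTPL from (1), and what does it cost in regret to come close?*

The following example shows that the distance can be large. Give the $k$ arms of $S$ rescaled estimated loss $0$, give all other arms $\sqrt{d/m}$, and use Fréchet perturbations. As $d\to\infty$, the number of outside arms whose perturbation exceeds $\sqrt{d/m}$ tends to a Poisson variable $\Pi$ with mean $m$. Their excesses tend to infinity, so they all outrank $S$, and $Z_S$ tends in law to $\min\{k,(m-\Pi)^+\}$. For large $m$ and $k=o(\sqrt m)$, FTPL therefore plays *all* of $S$ with probability about $1/2$, and *none* of $S$ with probability about $1/2$.

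### 1.1 Contribution

We determine the order of the factor by which Fréchet FTPL violates (1). We then find the optimal trade-off between this factor and the regret. In particular, for large $m$, a negatively correlated FTPL loses a factor $\sqrt{\log(d/m)}$ in regret, whereas FTRL loses nothing.

At one end of the trade-off we obtain a new BOBW policy whose dispersion is logarithmic instead of polynomial. The additive term in its stochastic regret is $\mathcal O(md/\Delta)$, where $\Delta$ is the smallest gap. The corresponding terms are $\mathcal O(m^3d/\Delta)$ in Chen et al. (2026) and Chen and Honda (2026), and $\mathcal O((m^2d\log d+m^{11/3}+md^2)/\Delta)$ in Zhan et al. (2025).

Technically, minimax regret requires the perturbation's tail to be much flatter near its upper $m/d$-quantile than at some earlier point. We show that arms placed in the flat part make the selection threshold fluctuate, and that arms placed in the steep part follow this fluctuation together.

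### 1.2 Related Works

**FTPL.** Abernethy et al. (2015) bounded the stability of FTPL through the hazard rate, and Neu and Bartók (2016) developed geometric resampling. Honda et al. (2023) proved BOBW guarantees for $m=1$. Chen and Honda (2026) extended the $m$-set results to matroids. None of these works studies correlations among the played arms.

**Sampling.** Selecting the $m$ largest of independent scores is known as order sampling (Rosén, 1997). Gumbel scores give weighted sampling without replacement, which can be positively correlated (Alexander, 1989) and satisfies concentration inequalities (Ben-Hamou et al., 2018). Logistic scores give Pareto sampling, which is negatively associated (Brändén and Jonasson, 2012). Boucheron and Thomas (2012) combined the Efron–Stein inequality with hazard rates for i.i.d. order statistics. We use this combination for group counts.

## 2 Preliminaries

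This section fixes the model, the policy and the measure of correlation.

### 2.1 The Problem Setting and Notation

Let $1\le m<d$, $p=m/d$ and $\mathcal A=\{a\in\{0,1\}^d:\|a\|_1=m\}$. We identify actions with sets. In round $t$, the learner plays $A_t\in\mathcal A$ and observes the entries of $\ell_t\in[0,1]^d$ indexed by $A_t$. The pseudo-regret is
$$\operatorname{Reg}_n=\mathbb E\sum_{t=1}^n\langle A_t-a_\star,\ell_t\rangle,$$
where $a_\star$ minimizes the expected total loss.

As in Zhan et al. (2025), the history $\mathscr F_{t-1}$ contains the learner's resampling counts. We include all counts through round $t-1$, and in the adversarial setting $\ell_t$ may depend on $\mathscr F_{t-1}$. In the stochastic setting the $\ell_t$ are i.i.d. with means $\nu_1\le\dots\le\nu_m<\nu_{m+1}\le\dots\le\nu_d$. We put $\Delta_i=\nu_i-\nu_m$ for $i>m$, and $\Delta=\Delta_{m+1}$.

Throughout, $F$ is a distribution function with a bounded density $f$, and $\bar F=1-F$. The Fréchet law $\mathcal F_2$ has $F(x)=e^{-1/x^2}$ for $x>0$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\wedge b=\min\{a,b\}$.

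### 2.2 FTPL Policy

For $\lambda\in\mathbb R^d$, draw $r_1,\dots,r_d$ independently from $F$ and call $X_i=r_i-\lambda_i$ the *score* of arm $i$. Let $A(\lambda)$ contain the $m$ arms with the largest scores, and let $\phi_i(\lambda)=\mathbb P(i\in A(\lambda))$. We use the learning rate $\eta_t=1/\sqrt t$. Any constant factor, even one depending on $m$ and $d$, can be absorbed into $F$.

> **Algorithm 1: FTPL with geometric resampling.** Set $\hat L_1=0$. In round $t$:
> 1. Draw a fresh perturbation $r_t$ and play $A_t=A(\eta_t\hat L_t)$.
> 2. For each $i\in A_t$, draw fresh copies of $A(\eta_t\hat L_t)$ until one contains $i$. Let $K_{t,i}$ be the number of copies.
> 3. Set $\hat\ell_{t,i}=\ell_{t,i}K_{t,i}$ for $i\in A_t$ and $\hat\ell_{t,i}=0$ otherwise. Set $\hat L_{t+1}=\hat L_t+\hat\ell_t$.

Write $w_t=\phi(\eta_t\hat L_t)$. If $w_{t,i}>0$, then $\hat\ell_{t,i}$ has conditional mean $\ell_{t,i}$ and second moment at most $2/w_{t,i}$. Let $\operatorname{Reg}^*_n(F)$ be the supremum of the regret over all adversaries.

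**Thresholds.** Let $T_i$ be the $m$-th largest score among the arms other than $i$. Arm $i$ is played when $X_i>T_i$. Hence
$$w_i:=\phi_i(\lambda)=\mathbb E[q_i],\qquad q_i:=\bar F(T_i+\lambda_i).$$

**Dispersion.** With $Z_S=|A(\lambda)\cap S|$, define
$$D_{m,d}(F)=\sup\left\{\frac{\operatorname{Var}(Z_S)}{\mathbb E[Z_S]}:\ \lambda\in\mathbb R^d,\ S\subseteq\{1,\dots,d\},\ \mathbb E[Z_S]>0\right\}.$$
Pairwise negative correlation for all $\lambda$ implies $D_{m,d}\le1$. Sending coordinates of $\lambda$ to $\pm\infty$ shows that
$$D_{m,d}\ge D_{m',d'}\ge D_{1,2}\ge\tfrac12\qquad\text{if } 1\le m'\le m,\quad 1\le d'-m'\le d-m. \tag{2}$$

## 3 Main Results

We begin with the Fréchet policy of Zhan et al. (2025).

**Theorem 3.1.** *Every $F$ satisfies $D_{m,d}(F)\le C\sqrt m$. If $m\le d/2$, then*
$$D_{m,d}(\mathcal F_2)=\Theta\big(\min\{\sqrt m,\ d^{1/4}\}\big).$$

The proof is in Appendix A. For $d\ge m^2$, Fréchet perturbations thus have the largest possible order of dispersion. Remark A.1 shows that constant losses drive the algorithm to the states in question.

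Next we design a better perturbation through its hazard rate. For $H\ge1$, put
$$\Lambda=1+\frac{\log(d/m)}H,\qquad B=\sqrt{\Lambda md},\qquad \alpha=\frac Bd,$$
$$\gamma(q)=\begin{cases}\sqrt q,&0<q\le 1/d,\\ \alpha\min\{H,\,1+\sqrt{q/p}\},&1/d<q\le1,\end{cases}\qquad \xi(q)=\int_q^1\frac{\mathrm ds}{s\gamma(s)}.$$
Let $F_H$ be the law of $\xi(U)$ for $U$ uniform on $(0,1)$. Its density on $(0,\infty)$ is $f=\bar F\,\gamma(\bar F)$.

**Theorem 3.2.** *For all $1\le m<d$ and $H\ge1$, we have $D_{m,d}(F_H)\le H+2$ and*
$$\operatorname{Reg}^*_n(F_H)\le25\sqrt{\Lambda nmd}.$$
*In the stochastic setting, the same policy satisfies*
$$\operatorname{Reg}_n=\mathcal O\Big(\sum_{i>m}\frac{\log n}{\Delta_i}+\frac{\Lambda md}{\Delta}\Big).$$

The proof is in Section 4.4. No other perturbation gives a better trade-off, even if it is tuned to $m$ and $d$.

**Theorem 3.3.** *There is an absolute $c_0>0$ such that, whenever $d\ge4m$ and $D_{m,d}(F)\le c_0\sqrt m$,*
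$$\liminf_{n\to\infty}\frac{\operatorname{Reg}^*_n(F)}{\sqrt n}\ge c\sqrt{\frac{md\log(d/m)}{D_{m,d}(F)}}.$$

The proof is in Section 4.5. The two bounds match for $H\le\log(d/m)$, and beyond that value Theorem 3.2 already gives the minimax rate. In particular, let $d\ge4m$. If $\operatorname{Reg}_n^*(F)\le\kappa\sqrt{nmd}$ for all large $n$, then
$$D_{m,d}(F)\ge c\min\{\sqrt m,\ \kappa^{-2}\log(d/m)\}.$$
By Theorems 3.1 and 3.2, the BOBW policy with $H=\log(d/m)$ attains this order.

The law $F_H$ depends on the problem size, and our last result shows that it must. Define
$$\rho(F)=\inf\{b/a:\ a,b>0,\ \ aF\bar F\le f\le b\bar F\ \text{ a.e.}\},\qquad\inf\emptyset=\infty.$$
For example, the exponential and logistic laws have $\rho=1$.

**Theorem 3.4.** *Every $F$ satisfies*
$$c\rho(F)\le\sup_{m,d}D_{m,d}(F)\le1+\rho(F).$$
*Suppose that, for some $m<d$, Algorithm 1 has regret $o(\sqrt n/\log n)$ when $m$ arms always have loss $1/2$ and the others always have loss $1$. Then $\rho(F)=\infty$. If the perturbation is also bounded below, then for every $m$ we have $D_{m,d}(F)\ge c\sqrt m$ for all large $d$.*

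The proof is in Appendix B.

### 3.1 Regret and Variance Decompositions

We use the regret decomposition of Zhan et al. (2025, Section 3.1). Put $1/\eta_0=0$ and
$$\mathrm{Stab}_t=\mathbb E\big[\langle\hat\ell_t,\phi(\eta_t\hat L_t)-\phi(\eta_t\hat L_{t+1})\rangle\mid\mathscr F_{t-1},\ell_t\big],\qquad \mathrm{Pen}_t=\mathbb E\big[\langle r_t,A_t-a_\star\rangle\mid\mathscr F_{t-1}\big].$$

**Lemma 3.5.** *If the perturbation is integrable and unbounded above, then*
$$\operatorname{Reg}_n\le\sum_{t=1}^n\mathbb E\Big[\mathrm{Stab}_t+\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\mathrm{Pen}_t\Big].$$

For the variance, let $\pi_k(x)=\mathbb P(X_k>x)$. Let $N_j(x)$ count the scores above $x$ among the arms other than $j$, and let $N_{jk}(x)$ omit both $j$ and $k$. Put
$$P_j(x)=\mathbb P(N_j(x)\le m-1),\qquad G_j(x)=\sum_{k\ne j}\pi_k(x)(1-\pi_k(x))\,\mathbb P(N_{jk}(x)=m-1).$$
Note that $w_j=\mathbb E[P_j(X_j)]$. Given $q_0\ge0$, write $G_j=G_j^{\rm near}+G_j^{\rm far}$, where $G_j^{\rm far}$ collects the terms with $\pi_k(x)\le q_0$.

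**Lemma 3.6.** *The following hold.*

1. *$\operatorname{Var}(Z_S)\le\mathbb E[Z_S]+\sum_{j\in S}\mathbb E[G_j(X_j)]$.*
2. *If $f\le b\bar F$ a.e., and $f\ge aF\bar F$ a.e. on $\{\bar F>q_0\}$, then $\mathbb E[G_j^{\rm near}(X_j)]\le(b/a)w_j$.*
3. *$G_j^{\rm far}(x)\le\min\{dq_0\,\mathbb P(N_j(x)=m-1),\ \sqrt{dq_0}\}$.*

Both lemmas are proved in Appendix C.

## 4 Proof Outline

We state the bounds on dispersion, stability and penalty, and then deduce Theorems 3.2 and 3.3.

### 4.1 Dispersion

The first lemma compares FTPL with independent sampling at a fixed threshold.

**Lemma 4.1.** *Let $m\ge2$. Choose $\theta$ with $\sum_k\pi_k(\theta)=m-1$, and put $V=\sum_k\pi_k(\theta)(1-\pi_k(\theta))$. Then $\operatorname{Var}(Z_S)\le C(1+\sqrt V)\,\mathbb E[Z_S]$.*

The second turns a flat window and a steep window of the same length into large dispersion.

**Lemma 4.2.** *There is an absolute $\sigma_0$ with the following property. Let $\sigma\ge\sigma_0$, $\delta>0$ and $\varepsilon\in(0,1]$. Suppose that $u=\bar F(x)\in(0,1)$ and $q=\bar F(y)>0$ satisfy*
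$$\bar F(x+\delta)\ge u-\frac{u(1-u)}\sigma,\qquad\bar F(y+\delta)\le(1-\varepsilon)q.$$
*Then $D_{m,d}(F)\ge c\varepsilon\sigma$, provided that*
$$m\ge\frac{2\sigma^2}{1-u}+\frac{2\sigma}\varepsilon,\qquad d-m\ge\frac{2\sigma^2}{u(1-u)}+\frac{2\sigma}{\varepsilon q}. \tag{3}$$

The proofs are in Appendix D.

### 4.2 Stability Term

Chen et al. (2026) bound the stability of an arm through its rank, for Fréchet and Pareto laws. We need such a bound for a wider class of laws.

**Lemma 4.3.** *If $F$ is log-concave and $\lambda_1\le\dots\le\lambda_d$, then $\mathbb E[q_i^2]\le(4m/i)\,\mathbb E[q_i]$.*

Label the arms so that $a_\star=\{1,\dots,m\}$, and put
$$W_t=\sum_{i>m}w_{t,i},\qquad M_t=\sum_{i>m}\sqrt{w_{t,i}}+B(W_t\wedge1).$$

**Lemma 4.4.** *For $F_H$, we have $\mathrm{Stab}_t\le\eta_t\min\{10B,\,CM_t\}$.*

Conversely, an adversary can make any FTPL pay for its sensitivity at $\lambda=0$.

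**Lemma 4.5.** *Let $d\ge4m$ and $h=\mathbb E[f(T)]$, where $T$ is the $m$-th largest of $d-1$ independent draws from $F$. Then $\liminf_n\operatorname{Reg}^*_n(F)/\sqrt n\ge cdh/p$.*

The proofs are in Appendix E.

### 4.3 Penalty Term

**Lemma 4.6.** *For $F_H$, we have $\mathrm{Pen}_t\le5\min\{B,M_t\}$.*

**Lemma 4.7.** *Let $d\ge4m$, $\bar F(x_0)=1/2$ and $\bar F(x_0+Q)=p$. Then $\operatorname{Reg}^*_n(F)\ge mQ\sqrt n/64$ for all $n\ge Q^2$.*

The proofs are in Appendix F.

### 4.4 Proof for Theorem 3.2

Since $\alpha\ge d^{-1/2}$, Lemma 3.6 applies with $q_0=1/d$, $a=\alpha$ and $b=\alpha H$. The near terms contribute at most $Hw_j$. The far terms contribute at most $\mathbb E[P_j(X_j)]=w_j$. Hence $D_{m,d}(F_H)\le H+2$.

Lemmas 3.5, 4.4 and 4.6 give
$$\operatorname{Reg}_n\le10B\sum_{t=1}^nt^{-1/2}+5B\sqrt n\le25B\sqrt n.$$

In the stochastic setting we use the self-bounding technique (Zimmert and Seldin, 2021). Since $1/\eta_t-1/\eta_{t-1}\le\eta_t$, the same lemmas give $\operatorname{Reg}_n\le C_1\sum_t\mathbb E[M_t]/\sqrt t$ for an absolute $C_1$. On the other hand,
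$$\operatorname{Reg}_n\ge\sum_t\mathbb E\sum_{i>m}\Delta_iw_{t,i}\ge\frac12\sum_t\mathbb E\Big[\sum_{i>m}\Delta_iw_{t,i}+\Delta(W_t\wedge1)\Big].$$
Subtract this from twice the upper bound and maximize each term. This yields
$$\operatorname{Reg}_n\le\sum_{t=1}^n\Big[\sum_{i>m}\frac{2C_1^2}{t\Delta_i}+\Big(\frac{2C_1B}{\sqrt t}-\frac\Delta2\Big)^+\Big]\le\sum_{i>m}\frac{2C_1^2(1+\log n)}{\Delta_i}+\frac{16C_1^2B^2}\Delta.\qquad\blacksquare$$

### 4.5 Proof for Theorem 3.3

Write $D=D_{m,d}(F)$ and $\sigma=\sqrt m/4$. Since $1/2\le D\le c_0\sqrt m$, a small $c_0$ makes $m$ exceed any required absolute constant. Take $x_0$ and $Q$ as in Lemma 4.7, put $x=x_0+Q$, and choose $\delta>0$ with
$$\bar F(x+\delta)=p-p(1-p)/\sigma.$$

First we bound $h$. The density of $T$ is $(d-1)f(z)\,\mathbb P(\mathrm{Bin}(d-2,\bar F(z))=m-1)$. For $z\in[x,x+\delta]$, this binomial has variance in $[m/2,m]$ and mean within $4\sqrt m+1$ of $m-1$. By Stirling's formula, the probability is at least $c/\sqrt m$. Cauchy–Schwarz then gives
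$$h\ge\frac{cd}{\sqrt m}\int_x^{x+\delta}f^2\ge\frac{cd}{\sqrt m}\cdot\frac{p^2(1-p)^2}{\sigma^2\delta}\ge\frac{cp}{\sigma\delta}. \tag{4}$$

Next we bound $Q$. Cover $[x_0,x]$ by $k=\lceil Q/\delta\rceil$ consecutive windows of length $\delta$, starting at $x_0$. One of them, say $[y,y+\delta]$, satisfies $\bar F(y)\ge p$ and $\bar F(y+\delta)\le(1-\varepsilon)\bar F(y)$, where
$$\varepsilon=1-(2p)^{1/k}\ge\tfrac12\min\{1,L/k\},\qquad L=\log\frac1{2p}\ge\tfrac12\log(d/m)\ge\log2.$$

If $\varepsilon<4\sigma/m$, then $\varepsilon\sigma<1/4\le D$. Otherwise the right sides of (3), with $u=p$, are at most $2m/3$ and $2d/3$, so Lemma 4.2 applies. In both cases $\varepsilon\sigma\le CD$.

For small $c_0$ this forces $\varepsilon<1/4$. Consequently $k\ge L/(2\varepsilon)>1$, and
$$Q/\delta\ge k/2\ge cL\sigma/D.$$
Together with (4), this gives $hQ/p\ge cL/D$. The geometric mean of the bounds in Lemmas 4.5 and 4.7 is therefore at least $c\sqrt{mdL/D}$. $\blacksquare$

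## 5 Concluding Remarks

FTRL can choose its marginals and its sampling scheme separately, while FTPL obtains both from one law. We have shown that this forces a trade-off between regret and correlation, and we have given perturbations that attain it with logarithmic stochastic regret.

The adversary in Lemma 4.5 reads $w_t$, which depends on past resampling counts. The same proof covers FTPL with exact weights $1/w_{t,i}$, where past actions and losses determine $w_t$. We do not know whether Theorem 3.3 holds against oblivious adversaries. Dependent or time-varying perturbations, and general matroids, also remain open.

# Appendix

## A Proof for Theorem 3.1

For $m=1$ we have $Z_S\in\{0,1\}$, so $D_{1,d}\le1$. For $m\ge2$, the bound $C\sqrt m$ follows from Lemma 4.1, since $V\le m$. From now on let $F=\mathcal F_2$.

**Lower bound.** Put $\sigma=\min\{\sqrt m,d^{1/4}\}/10$. If $\sigma<\sigma_0$, use (2). Otherwise apply Lemma 4.2 with $\delta=1$, $y=0$, $\varepsilon=1/e$ and $x=8\sigma$. Here $q=1$ and $x^{-2}/2\le u\le x^{-2}$, so
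$$\bar F(x)-\bar F(x+1)\le2x^{-3}\le u/(2\sigma)\le u(1-u)/\sigma.$$
The right sides of (3) are at most $4\sigma^2+6\sigma\le m$ and $512\sigma^4+6\sigma\le d/2$. Hence $D_{m,d}\ge c\sigma$.

**Upper bound.** Put $R=d^{1/4}$. By Lemma 4.1, we may assume that $m\ge2$, that $d$ exceeds an absolute constant, and that $V>6R^2$.

Take $q_0=R^{-2}$ in Lemma 3.6. For $y>0$ and $z=y^{-2}$, we have $f(y)/\bar F(y)=2z^{3/2}/(e^z-1)\le2$. If also $\bar F(y)>q_0$, then $y<R$ and $F(y)\bar F(y)/f(y)=y^3\bar F(y)/2\le R/2$. Thus
$$\mathbb E[G_j^{\rm near}(X_j)]\le Rw_j,\qquad G_j^{\rm far}(x)\le\min\{R^2\,\mathbb P(N_j(x)=m-1),\ R\}.$$

Let $\mu(x)$ and $v(x)$ be the mean and variance of $N_j(x)$. Then $\mu(\theta)\in[m-2,m-1]$ and $v(\theta)\ge5R^2$. Since every $\pi_k$ is nonincreasing, $|v(x)-v(\theta)|\le|\mu(x)-\mu(\theta)|$. We distinguish three cases.

*Case 1: $\mu(x)\le m$.* If $x\ge\theta$, then $P_j(x)\ge1/2$ by Lemma G.1(1). If $x<\theta$, then $v(x)\ge5R^2-2$, and $P_j(x)\ge1/4$ by Lemma G.1(4). So $G_j^{\rm far}(x)\le4RP_j(x)$.

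*Case 2: $\mu(x)>m$ and $v(x)\ge2R^2$.* Each $N_{jk}(x)$ has mean at least $m-1$. The probability $\mathbb P(N_j=m-1)$ is an average of $\mathbb P(N_{jk}=m-1)$ and $\mathbb P(N_{jk}=m-2)$. By Lemma G.1(2), it is at most the former. Hence
$$G_j(x)\ge v(x)\,\mathbb P(N_j(x)=m-1)\ge2G_j^{\rm far}(x),$$
that is, $G_j^{\rm far}(x)\le G_j^{\rm near}(x)$.

*Case 3: $\mu(x)>m$ and $v(x)<2R^2$.* Then $\mu(x)\ge\mu(\theta)+3R^2\ge m-1+2R^2$. Bernstein's inequality gives $P_j(x)\le e^{-3R^2/4}$.

Let $z_0$ be the $m$-th largest of the numbers $-\lambda_k$, $k\ne j$. Perturbations are positive, so $P_j(x)=0$ for $x\le z_0$. Also $P_j(z_0+\sqrt d)\ge F(\sqrt d)^d=1/e$. Since $\bar F(y)$ is within constant factors of $(1+y^+)^{-2}$,
$$w_j\ge e^{-1}\,\mathbb P(X_j>z_0+\sqrt d)\ge(c/d)\,\mathbb P(X_j>z_0).$$
This case therefore contributes at most $CdR^2e^{-3R^2/4}w_j\le Cw_j$ to $\mathbb E[G_j^{\rm far}(X_j)]$.

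Altogether $\mathbb E[G_j(X_j)]\le(6R+C)w_j$, and Lemma 3.6(1) completes the proof. $\blacksquare$

**Remark A.1.** Fréchet FTPL approaches any prescribed state. Shift $\lambda$ so that $\lambda\ge0$, and for large $n$ use the constant loss vector $\lambda/\sqrt n$. Stop when $\eta_t\hat L_t$ leaves $[0,\|\lambda\|_\infty+1]^d$. Until then the $w_{t,i}$ are bounded away from zero, so the increments of the martingale $\hat L_t-(t-1)\lambda/\sqrt n$ have variance $\mathcal O(1/n)$. By the Hájek–Rényi–Chow inequality, for each fixed $\varepsilon>0$,
$$\mathbb P\Big(\max_{t\le n}\big\|\eta_t\hat L_t-\lambda\sqrt{t/n}\big\|_\infty>\varepsilon\Big)=\mathcal O\Big(\frac{\log n}n\Big).$$

## B Proof for Theorem 3.4

**Dispersion.** The upper bound is Lemma 3.6 with $q_0=0$.

For the lower bound, let $a$ exceed the essential infimum of $f/(F\bar F)$ on $\{0<F<1\}$. Let $b>0$ be below the essential supremum of $f/\bar F$ on $\{F<1\}$. These sets contain points $x$ and $y$, respectively, with $F'(x)<aF(x)\bar F(x)$ and $F'(y)>b\bar F(y)$. For small $\delta$, and then large $m$ and $d-m$, Lemma 4.2 applies with $\sigma=1/(a\delta)$ and $\varepsilon=b\delta$. It gives dispersion at least $cb/a$. The supremum of $b/a$ over these choices is $\rho(F)$.

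**Light tails give large regret.** Suppose that $\mathbb E[e^{\beta|r_1|}]<\infty$ for some $\beta>0$. We show that the regret on the stated instance is $\Omega(\sqrt n/\log n)$, with constants depending on $F$ and $d$.

Let $N$ count the rounds with $A_t\ne a_\star$, so that $\operatorname{Reg}_n\ge\mathbb E[N]/2$. We may assume $\mathbb E[N]\le n/20$. Put
$$\Gamma_t=\min_{i>m}\hat L_{t,i}-\max_{i\le m}\hat L_{t,i},$$
and choose $y=\mathcal O(\sqrt n\log n)$ with $d\,\mathbb P(|r_1|>y/(2\sqrt n))\le n^{-2}$. There are three kinds of rounds.

- If $\Gamma_t\le0$, then $A_t\ne a_\star$ with conditional probability at least $1/2$. The expected number of these rounds is at most $2\mathbb E[N]$.
- Playing $a_\star$ lowers $\Gamma_t$ by at least $1/2$. So at most $(N+1)(2y+1)$ rounds have $0<\Gamma_t\le y$.
- If $\Gamma_t>y$, then $w_{t,d}\le n^{-2}$.

The conditional mean of $\hat\ell_{t,d}\wedge n$ is at most $1\wedge nw_{t,d}$. Therefore
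$$\mathbb E[\hat L_{n+1,d}\wedge n]\le2\mathbb E[N]+(\mathbb E[N]+1)(2y+1)+1. \tag{5}$$

On the event $\{N\le n/4,\ \hat L_{n+1,d}<n/8\}$, every optimal arm has $\hat L_{t,i}\ge n/8$ for $t\ge n/2+1$. Then at least $n/3$ rounds have $\Gamma_t\le0$, so this event has probability at most $6\mathbb E[N]/n$. Since $\mathbb P(N>n/4)\le4\mathbb E[N]/n$, we get $\mathbb P(\hat L_{n+1,d}\ge n/8)\ge1/2$. The left side of (5) is thus at least $n/16$, and $\mathbb E[N]=\Omega(\sqrt n/\log n)$.

**Conclusion.** Under the hypothesis of the theorem, $|r_1|$ has no exponential moment. If $\rho(F)$ were finite, then $\log(F/\bar F)$ would have derivative at least some $a>0$ a.e. on $\{0<F<1\}$, and both tails would decay exponentially. Hence $\rho(F)=\infty$.

If the perturbation is bounded below, its right tail has no exponential moment. Fix $m$ and put $\sigma=\sqrt m/4$. By (2) we may assume $\sigma\ge\sigma_0$. Choose $y$ and $\delta$ with $\bar F(y+\delta)=\bar F(y)/2$. Some $x$ with $\bar F(x)\le1/2$ satisfies $\bar F(x+\delta)\ge(1-\frac1{2\sigma})\bar F(x)$, since otherwise the right tail would decay exponentially. Lemma 4.2 with $\varepsilon=1/2$ applies for all large $d$. $\blacksquare$

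## C Decomposition

### C.1 Proof for Lemma 3.5

Let $\Psi_t(L)=\mathbb E_r\min_{a\in\mathcal A}\langle a,L-r/\eta_t\rangle$. Using the minimizer of one problem as a candidate in the other gives
$$\langle\phi(\eta_t\hat L_{t+1}),\hat\ell_t\rangle\le\Psi_t(\hat L_{t+1})-\Psi_t(\hat L_t),$$
$$\Psi_{t-1}(\hat L_t)-\Psi_t(\hat L_t)\le\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\mathbb E[\langle r_t,A_t\rangle\mid\mathscr F_{t-1}].$$
Sum both over $t$, and use $\Psi_0(0)=0$ and $\Psi_n(\hat L_{n+1})\le\langle a_\star,\hat L_{n+1}\rangle-\mathbb E\langle a_\star,r\rangle/\eta_n$. We obtain
$$\sum_t\langle\phi(\eta_t\hat L_{t+1})-a_\star,\hat\ell_t\rangle\le\sum_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\mathrm{Pen}_t.$$
All $w_{t,i}$ are positive, so $\operatorname{Reg}_n=\mathbb E\sum_t\langle w_t-a_\star,\hat\ell_t\rangle$. The claim follows. $\blacksquare$

### C.2 Proof for Lemma 3.6

(1) Condition on all scores except $X_k$, and let $J_k$ be the arm with score $T_k$. The action consists of $m-1$ fixed arms together with either $k$ or $J_k$, and it contains $k$ with probability $q_k$. The Efron–Stein inequality gives
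$$\operatorname{Var}(Z_S)\le\sum_k\mathbb E\big[q_k(1-q_k)(\mathbf 1\{k\in S\}+\mathbf 1\{J_k\in S\})\big].$$
The first indicators contribute at most $\mathbb E[Z_S]$. We have $J_k=j$ exactly when $N_{jk}(X_j)=m-1$, and then $q_k=\pi_k(X_j)$. So the second indicators contribute $\sum_{j\in S}\mathbb E[G_j(X_j)]$.

(2) The density of $T_j$ is $\sum_{k\ne j}f(x+\lambda_k)\,\mathbb P(N_{jk}(x)=m-1)$, which is at least $aG_j^{\rm near}(x)$. Integrating against $f(x+\lambda_j)$ gives
$$a\,\mathbb E[G_j^{\rm near}(X_j)]\le\mathbb E[f(T_j+\lambda_j)]\le bw_j.$$

(3) The first bound follows from $(1-\pi_k)\,\mathbb P(N_{jk}=m-1)\le\mathbb P(N_j=m-1)$. For the second, the $k$-th term of $G_j(x)$ is the covariance of $\mathbf 1\{X_k>x\}$ and $\mathbf 1\{N_j(x)\ge m\}$. The sum of the far indicators has variance at most $dq_0$, so Cauchy–Schwarz applies. $\blacksquare$

## D Dispersion

### D.1 Proof for Lemma 4.1

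Put $\kappa=2(1+\sqrt V)$. The count $N=N_i(\theta)$ has mean in $[m-2,m-1]$ and variance at most $V$. By Lemma G.1(1), both $\{N\le m-1\}$ and $\{N\ge m-2\}$ have probability at least $1/2$. It follows that $\pi_i(\theta)\le2w_i$, and that
$$\mathbb E[m-1-N\mid N\le m-1]\le\kappa,\qquad\mathbb E[N-(m-2)\mid N\ge m-2]\le\kappa.$$
Whenever the conditioning events have positive probability, Lemma G.1(3) now gives
$$\begin{aligned}\mathbb E[m-1-N_i(x)\mid N_i(x)\le m-1]&\le\kappa&&(x\le\theta),\\ \mathbb E[N_i(x)-m\mid N_i(x)\ge m]&\le\kappa&&(x\ge\theta).\end{aligned} \tag{6}$$

Let $E=\{i:X_i>\theta\}$, $S_+=S\cap(A\setminus E)$ and $S_-=S\cap(E\setminus A)$. Then
$$Z_S=|S\cap E|+|S_+|-|S_-|.$$
The first term has variance at most $\sum_{i\in S}\pi_i(\theta)\le2\mathbb E[Z_S]$.

If $i$ has the $k$-th lowest score in $S_+$, then $m-1-N_i(X_i)\ge k-1$. If $i$ has the $k$-th highest score in $S_-$, then $N_i(X_i)-m\ge k-1$. Since $s^2=\sum_{k\le s}(2k-1)$,
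$$|S_+|^2\le\sum_{i\in S_+}\big(2(m-1-N_i(X_i))+1\big),\qquad|S_-|^2\le\sum_{i\in S_-}\big(2(N_i(X_i)-m)+1\big).$$
Condition each summand on $X_i$ and apply (6). This gives
$$\mathbb E|S_\pm|^2\le(2\kappa+1)\,\mathbb E|S_\pm|\le2(2\kappa+1)\,\mathbb E[Z_S].$$
Combining the three terms proves the lemma. $\blacksquare$

### D.2 Proof for Lemma 4.2

Take $n_1=\lceil\sigma^2/(u(1-u))\rceil$ arms with $\lambda_i=x$, and a group $S$ of $n_2=\lceil\sigma/(\varepsilon q)\rceil$ arms with $\lambda_i=y$. Put
$$k_1=\lfloor n_1u\rfloor,\qquad k_2=\lfloor n_2q\rfloor,\qquad s=\lfloor\sigma/2\rfloor,$$
and select $m'=k_1+k_2$ of these arms. By (2) and (3), it suffices to treat this instance. Let $Y_1(z)$ and $Y_2(z)$ count the scores above $z$ outside and inside $S$. The two counts are independent.

The count $Y_1(0)$ has mean $n_1u$ and variance in $[\sigma^2,\sigma^2+1]$. Passing from $0$ to $\delta$ changes its mean and variance by at most $2\sigma$. By Lemma G.1(4), for large $\sigma_0$, both $\{Y_1(0)\le k_1\}$ and $\{Y_1(\delta)\ge k_1+s\}$ have probability at least $c$.

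Also $\mathbb E[Y_2(0)]\ge k_2$ and $\mathbb E[Y_2(\delta)]\le n_2q-\sigma\le k_2-s$. By Lemma G.1(1) and independence, each of the events
$$E_1=\{Y_1(0)\le k_1,\ Y_2(0)\ge k_2\},\qquad E_2=\{Y_1(\delta)\ge k_1+s,\ Y_2(\delta)\le k_2-s\}$$
has probability at least $c$.

On $E_1$ we have $Z_S\ge k_2$. Otherwise an arm with positive score is rejected, so at most $k_1$ outside arms are selected, and fewer than $m'$ in total. On $E_2$ we have $Z_S\le k_2-s$. Otherwise an arm with score at most $\delta$ is selected, so at least $k_1+s$ outside arms are selected, and more than $m'$ in total. Therefore
$$\operatorname{Var}(Z_S)\ge s^2\,\mathbb P(E_1)\mathbb P(E_2)\ge c\sigma^2.$$

If $Z_S>Y_2(0)$, then every arm with positive score is selected. Hence $Z_S\le Y_2(0)+(m'-Y_1(0))^+$, and $\mathbb E[Z_S]\le2n_2q+2\sigma\le6\sigma/\varepsilon$. Dividing proves the lemma. $\blacksquare$

## E Stability Term

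### E.1 Proof for Lemma 4.3

Fix $j<i$ and condition on the scores of all arms other than $i$ and $j$. Let $v$ be the $m$-th largest of them, with $v=-\infty$ if $d=m+1$. If $X_j\le v$, then $T_i=v$. If $X_j>v$, then $T_i\le X_j$.

By log-concavity, $f/F$ is nonincreasing where $F>0$. Since $\lambda_j\le\lambda_i$, this gives $f(z+\lambda_j)\ge F(v+\lambda_j)f(z+\lambda_i)$ for almost all $z>v$. Conditionally, therefore,
$$\begin{aligned}\mathbb E[q_i\mathbf 1\{X_j>v\}]&\ge\int_v^\infty\bar F(z+\lambda_i)f(z+\lambda_j)\,\mathrm dz\\&\ge\tfrac12F(v+\lambda_j)\bar F(v+\lambda_i)^2=\tfrac12\mathbb E[q_i^2\mathbf 1\{X_j\le v\}].\end{aligned}$$
As $q_i^2\le q_i$, it follows that $\mathbb E[q_i^2]\le3\mathbb E[q_i\mathbf 1\{X_j\ge T_i\}]$.

Exactly $m$ arms $j\ne i$ satisfy $X_j\ge T_i$. Summing over $j<i$ gives $(i-1)\mathbb E[q_i^2]\le3m\,\mathbb E[q_i]$. Adding $\mathbb E[q_i^2]\le\mathbb E[q_i]$ finishes the proof. $\blacksquare$

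### E.2 Proof for Lemma 4.4

The function $\gamma$ is nondecreasing. So $F_H$ has nonincreasing hazard rate and density on $(0,\infty)$, and its distribution function is log-concave. Moreover,
$$\gamma(q)\le\alpha(1+\sqrt{q/p}),\qquad\gamma(q)\le\sqrt q+2Bq,\qquad\gamma(q)\le3. \tag{7}$$
The second bound holds because $1\le dq$ and $\sqrt{q/p}\le dq$ when $q>1/d$. The third holds because $\gamma(1)^2\le\Lambda p\min\{H,2/\sqrt p\}^2\le4+2\sqrt p\log(1/p)<9$.

Drop the index $t$ and put $\lambda=\eta\hat L$. Since $\phi_i$ is nondecreasing in the other coordinates,
$$\mathrm{Stab}\le\sum_is_i,\qquad s_i:=\mathbb E\big[\hat\ell_i\big(\phi_i(\lambda)-\phi_i(\lambda+\eta\hat\ell_ie_i)\big)\big].$$
The function $\bar F\gamma(\bar F)$ is a nonincreasing upper bound for $f$ on $\mathbb R$. Hence $\phi_i(\lambda)-\phi_i(\lambda+ze_i)\le z\,\mathbb E[q_i\gamma(q_i)]$ for $z\ge0$, and
$$s_i\le2\eta\,\mathbb E[q_i\gamma(q_i)]/\mathbb E[q_i]. \tag{8}$$
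By (7), Cauchy–Schwarz and Lemma 4.3,
$$\mathrm{Stab}\le2\eta\alpha\sum_{k=1}^d\big(1+2\sqrt{d/k}\big)\le10\eta B.$$

For the second bound we separate the states where $a_\star$ is clearly ahead, following Honda et al. (2023) and Zhan et al. (2025). Shift $\lambda$ so that $\max_{j\le m}\lambda_j=\lambda_{j_0}=0$ with $j_0\le m$. All arms of $a_\star$ then have positive scores. Put $y_i=\bar F(\lambda_i)$ for $i>m$, and $Y=\sum_{i>m}y_i$.

The monotone hazard rate gives $\bar F(\lambda_i+z)\ge\bar F(\lambda_i)\bar F(z)$ for $z\ge0$. Thus $\mathbb P(X_i>X_{j_0}\mid X_i>0)\ge1/2$.

*Suppose that $Y>1/2$.* With probability at least $1-e^{-Y}$, some arm $i>m$ has positive score. The first such arm beats $j_0$ with conditional probability at least $1/2$. So $W\ge(1-e^{-1/2})/2>1/6$, and $\mathrm{Stab}\le10\eta B\le60\eta M$.

*Suppose that $Y\le1/2$.* An arm $i>m$ is played if it beats $j_0$ and no other arm outside $a_\star$ has positive score. Hence $w_i\ge(1-Y)y_i/2\ge y_i/4$. Also $T_i\ge0$, so $q_i\le y_i$. By (7) and (8),
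$$\sum_{i>m}s_i\le2\eta\Big(\sum_{i>m}\sqrt{y_i}+2BY\Big).$$

For $j\le m$ we have $w_j\ge1-Y$ and $T_j+\lambda_j\le\max_{i>m}X_i$. The density vanishes on $(-\infty,0)$ and the hazard rate is at most $3$. Therefore
$$\phi_j(\lambda)-\phi_j(\lambda+ze_j)\le3z\,\mathbb P\Big(\max_{i>m}X_i>-z\Big)\le3z\min\{1,e^{3z}Y\}.$$
The resampling count satisfies $\mathbb E[K_j^2\mathbf 1\{K_j\ge2\}]=(1-w_j)\mathbb E[(1+K_j)^2]\le32Y$. Treating $K_j=1$ separately gives $s_j\le3\eta(e^3+32)Y$.

Since $m\le B$, $y_i\le4w_i$ and $Y\le4(W\wedge1)$, we conclude that $\mathrm{Stab}\le C\eta M$. $\blacksquare$

### E.3 Proof for Lemma 4.5

**States near zero.** Normalize every state so that $\min_i\lambda_i=0$. As $\lambda\to0$, the law of the scores converges in total variation. Recall that $f$ is bounded, and note that $h>0$. Hence there is $\varepsilon>0$, depending on $F,m,d$, such that $\|\lambda\|_\infty\le\varepsilon$ implies
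$$w_i\le2p,\qquad\mathbb P(i\in A,\ j\notin A)\ge p/2,\qquad\mathbb E[f(T_j+z)]\ge h/2$$
for all $i\ne j$ and $z\in[0,\varepsilon]$. Call these states *central*.

If $\lambda_i\le\lambda_j$, then $T_i$ is stochastically smaller than $T_j$. In a central state, therefore,
$$w_i-w_j\ge\mathbb E[\bar F(T_j+\lambda_i)-\bar F(T_j+\lambda_j)]\ge\frac h2(\lambda_j-\lambda_i).$$
Summing over pairs gives
$$\|w-p\mathbf 1\|_1\ge\frac h{2d}\sum_{i<j}|\lambda_i-\lambda_j|. \tag{9}$$

For a state that is not central, put $\lambda'=\varepsilon\lambda/\|\lambda\|_\infty$. Optimality of the selected sets gives $\langle\phi(\lambda)-\phi(\lambda'),\lambda-\lambda'\rangle\le0$. Hence
$$\begin{aligned}\varepsilon\|w-p\mathbf 1\|_1&\ge\langle p\mathbf 1-\phi(\lambda),\lambda'\rangle\ge\langle p\mathbf 1-\phi(\lambda'),\lambda'\rangle\\&=\frac1d\sum_{i<j}\big(\phi_i(\lambda')-\phi_j(\lambda')\big)(\lambda'_j-\lambda'_i)\ge\frac{h\varepsilon^2}{2d}.\end{aligned} \tag{10}$$

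**The adversary.** Let $\ell_{t,i}=1$ if $w_{t,i}>p$, and $\ell_{t,i}=1/2$ otherwise. Since $p\mathbf 1$ is an average of actions,
$$\operatorname{Reg}_n\ge\mathcal R:=\sum_t\mathbb E\langle w_t-p\mathbf 1,\ell_t\rangle=\frac14\sum_t\mathbb E\|w_t-p\mathbf 1\|_1.$$
We may assume $\mathcal R\le n^{3/4}$. By (10), the expected number $U$ of rounds that are not central is then $o(n)$.

Fix $i\ne j$, and let $I_t$ indicate that $|\hat L_{t,i}-\hat L_{t,j}|\ge1/(16p)$. Consider a central round.

- With probability at least $p/4$, arm $i$ is played, arm $j$ is not, and $K_{t,i}\ge1/(4p)$. If $I_t=0$, this event gives $I_{t+1}=1$.
- The indicator can change only if $i$ or $j$ is played, which has probability at most $4p$.

Let $G$ be the expected number of central rounds with $I_t=1$. Summing the expected increments of $I_t$ gives
$$1\ge\frac p4(n-U-G)-4pG-U.$$
Thus $G\ge n/18$ for large $n$. This holds for every pair, so (9) and $\eta_t\ge n^{-1/2}$ yield
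$$\mathcal R\ge\frac14\cdot\frac h{2d}\binom d2\frac{n}{18}\cdot\frac1{16p\sqrt n}\ge\frac{cdh}p\sqrt n.\qquad\blacksquare$$

## F Penalty Term

### F.1 Proof for Lemma 4.6

For $s>p$ we have $\alpha/\gamma(s)\le1/H+\sqrt{p/s}$. Integrating gives $\xi(p)\le2\Lambda/\alpha=2B/m$. Since the perturbations are nonnegative,
$$\mathrm{Pen}_t\le m\xi(p)+d\,\mathbb E(r_1-\xi(p))^+=m\xi(p)+d\int_0^p\frac{\mathrm ds}{\gamma(s)}\le2B+2\sqrt d+\frac m\alpha\le5B.$$

For every $q$ we also have $\xi(q)\le2/\sqrt q+\xi(p)+(\log m)/\alpha\le2/\sqrt q+3B$. Among events of probability $w_{t,i}$, the integral of $r_i$ is largest on its upper tail. Therefore
$$\mathrm{Pen}_t\le\sum_{i>m}\int_0^{w_{t,i}}\xi(q)\,\mathrm dq\le4\sum_{i>m}\sqrt{w_{t,i}}+3BW_t.$$
To obtain $\mathrm{Pen}_t\le5M_t$, use the first bound when $W_t\ge1$ and the second otherwise. $\blacksquare$

### F.2 Proof for Lemma 4.7

Give the first $m$ arms loss $0$ and the others loss $Q/(4\sqrt n)$ in every round. Then $\mathbb E[\eta_t\hat L_{t,i}]\le Q/4$ for $i>m$. Two applications of Markov's inequality show that, with probability at least $1/2$, at least half of these arms have $\eta_t\hat L_{t,i}\le Q$. Condition on such a history.

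Let $U$ count the arms $i>m$ with score above $x_0$. It is a sum of independent indicators with mean at least $(d-m)p/2\ge3m/8$. So
$$\mathbb E[U\wedge m]\ge m\big(1-\mathbb E(1-1/m)^U\big)\ge m(1-e^{-3/8})\ge m/4.$$
Let $U'$ count the arms $i\le m$ with score at most $x_0$. It has law $\mathrm{Bin}(m,1/2)$ and is independent of $U$.

Either all arms counted by $U$ are selected, or all arms counted by $U'$ are rejected. Hence at least $U\wedge U'\ge(U\wedge m)U'/m$ suboptimal arms are played, and this has conditional mean at least $m/8$. Each round therefore contributes regret at least $(m/16)\cdot Q/(4\sqrt n)$. $\blacksquare$

## G Auxiliary Lemma

**Lemma G.1.** *Let $N$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $v$, and let $k$ be an integer.*

1. (Jogdeo and Samuels, 1968.) *If $\mu\le k$, then $\mathbb P(N\le k)\ge1/2$. If $\mu\ge k$, then $\mathbb P(N\ge k)\ge1/2$.*
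2. (Darroch, 1964.) *If $\mu\ge k$, then $\mathbb P(N=k)\ge\mathbb P(N=k-1)$.*
3. (See Shaked and Shanthikumar, 2007, Section 1.C.) *The mass function of $N$ is log-concave, so $\mathbb E[N-k\mid N\ge k]$ is nonincreasing in $k$. Raising the success probabilities increases $N$ in likelihood ratio order. In particular, it stochastically increases the law of $N$ conditioned on an interval, whenever both conditional laws are defined.*
4. (Berry–Esseen.) *The distribution function of $N$ differs from that of $\mathcal N(\mu,v)$ by at most $C/\sqrt v$.*
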